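# Minimax robust tests under randomized cyclic-stress accelerated life tests and interval monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an accelerated life test, some recorded failures may come from substandard units or from causes unrelated to the applied stress. Robust test statistics limit the damage. Under a fixed stress schedule, however, no test can separate parameter values closer than a constant multiple of the contamination proportion $\varepsilon$, whatever the sample size. This paper shows that the barrier disappears when the stress is cycled and the cycles are randomized. Consider $K$ units with log-normal lifetimes, $L$ inspections, and an arbitrary contaminating distribution that does not depend on the random draw. The smallest detectable departure from a simple or composite null hypothesis, over all non-sequential plans and all tests, is of exact order
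$$\frac1{\sqrt K}+\frac{\varepsilon}{\sqrt{L\ln(e+K\varepsilon^2/L)}},$$
for $\varepsilon$ up to any constant below one. The rate of uncontaminated data is attainable if and only if both the number of inspections and the total variation of the stress are at least of order $K\varepsilon^2$. At fixed $\varepsilon$, constant-, step- and progressive-stress plans cannot attain any polynomial rate. For the stress effect, the optimal rate persists when substandard units are also present, and an explicit Rao-type test keeps its level in every finite sample with no bound on the contamination.

**Keywords:** Accelerated life testing; Cumulative exposure model; Cyclic-stress loading; Huber contamination; Minimax testing; Randomized designs.

**MSC 2020:** 62F03, 62F35, 62C20, 62K05, 62N05.

## 1 Introduction

Accelerated life testing (ALT) obtains information on highly reliable products by running them at elevated stress (Nelson, 1990). The stress may be held constant, raised in steps, raised continuously, or cycled. Cyclic-stress ALT (CyALT) is normally chosen because it resembles the service conditions of the product. Kim and Sung (2021) derived optimal CyALT plans for log-normal lifetimes under the cumulative exposure model of Nelson (1980).

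When units can only be inspected at scheduled times, the data are failure counts, and a few anomalous counts can invalidate likelihood inference. This has motivated procedures based on the density power divergence (DPD) of Basu et al. (1998), such as the step-stress tests of Balakrishnan et al. (2024). For interval-monitored CyALT, Jaenada, Pardo and Prajapat (2026a) developed DPD estimators, and Jaenada, Pardo and Prajapat (2026b) developed the corresponding Wald-type and Rao-type tests. Their aim is a test whose level and power survive contamination. In their simulations, a larger tuning parameter slows the inflation of the level without preventing it. Martín (2026) reports a similar instability for goodness-of-fit tests.

No choice of statistic can remove this difficulty. For a fixed plan, two parameter values at distance of order $\varepsilon$ give identical data after suitable $\varepsilon$-contaminations (Huber, 1965; Chen et al., 2018). The best possible resolution is then $K^{-1/2}+\varepsilon$.

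In this paper we show that the choice of plan can remove it. Under cumulative exposure, the stress levels within a cycle can be rearranged without changing the damage accumulated by the end of the cycle. We randomize this arrangement so that contamination cancels from certain contrasts of the counts. The resolution becomes
$$\rho=\rho(K,L,\varepsilon)=\frac1{\sqrt K}+\frac{\varepsilon}{\sqrt{L\ln(e+K\varepsilon^2/L)}},\tag{1}$$
and we prove that no randomized plan and no test can improve this order. We also prove that repeated cycling is necessary for a polynomial rate. This gives a statistical reason to use CyALT even for products whose service stress is constant.

Several ideas from other areas are involved. Randomization as a protection against model departures was studied by Wu (1981) and Waite and Woods (2022). It underlies switchback experiments (Bojinov et al., 2023) and the inference of Robins and Tsiatis (1991) for structural failure time models. In regression, outliers independent of the covariates permit consistent estimation even when they form a majority (d'Orsi et al., 2021). There each observation has its own random covariate. In a life test, all units in a chamber share one schedule and only $L$ counts are seen, so contamination does not average out over the units.

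Diakonikolas et al. (2026) found a rate of the form (1), with $L$ constant, for regression with contaminated responses. Their logarithm comes from the tails of Gaussian covariates, whereas the stress here is bounded. Ours comes from inspecting windows of random length and position, a device used by Drucker (2013) and Qiao and Valiant (2019) to predict averages of arbitrary bounded sequences. Our lower bound is a tree construction, as is that of Qiao and Valiant, and uses a multiplicative cascade (Kahane and Peyrière, 1976). To our knowledge, the rate (1) for life tests, the necessity of cycling and the cycle of Section 4 are new.

Section 2 describes the plans, the lifetime model and the contamination. Section 3 formulates the testing problem and states the main results. Section 4 constructs the randomized cycle. Sections 5 and 6 use it to obtain rate-optimal Wald-type tests and a distribution-free Rao-type test. Section 7 discusses the scope of the results, and Appendix A contains the longer proofs.

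## 2 Model, assumptions and contamination

### 2.1 Test plans

Time is scaled so that the censoring time is $1$. The standardized stress may take any value in a given range $[s_0,s_2]\subset[0,1]$, with $s_0<s_2$.

A *fixed plan* divides the $K$ units into at most $R$ groups. Each group receives a stress profile $s:(0,1]\to[s_0,s_2]$ of bounded variation and at most $L$ inspection times, the last being $1$. The data are the numbers of failures between inspections and the numbers of survivors.

A *randomized plan* is a probability distribution on fixed plans. One plan is drawn before the experiment, independently of the units, and is known to the analyst.

### 2.2 Model assumptions

The parameter $\theta=(\alpha_0,\alpha_1,\sigma)$ lies in a compact box $\Theta\subset\mathbb R\times(-\infty,0)\times(0,\infty)$ with non-empty interior. The cumulative exposure is
$$E_\theta(t)=\int_0^t\exp\{-\alpha_0-\alpha_1s(u)\}\,du.\tag{2}$$
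A *regular* unit fails when $E_\theta$ reaches a threshold $Z$ with $\ln Z\sim N(0,\sigma^2)$. Its lifetime therefore has distribution function $\Phi(\ln E_\theta(t)/\sigma)$. For a periodic two-level profile inspected at the ends of cycles, this is the model of Jaenada et al. (2026b).

### 2.3 Contamination

Each unit of a group is, independently of all other units, of one of three kinds.

- With probability $\varepsilon_1$ it is *extraneous*. Its recorded failure time has an arbitrary distribution $Q_1$ on $(0,\infty]$.
- With probability $\varepsilon_2$ it is *substandard*. It fails when $E_\theta$ reaches a threshold $Z$ with an arbitrary distribution $Q_2$ on $(0,\infty]$.
- With probability $\kappa=1-\varepsilon_1-\varepsilon_2$ it is regular.

The quantities $\varepsilon_1,\varepsilon_2,Q_1,Q_2$ are unknown and may differ between groups. No smoothness is assumed, and atoms are allowed. They may depend on $K$, on $\theta$, on the test and on the distribution of the plan, but not on the plan actually drawn.

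Let $\mathcal C_1(\varepsilon)$ be the class of contaminations with $\varepsilon_1\le\varepsilon$ and $\varepsilon_2=0$ in every group. Let $\mathcal C_2(\varepsilon)$ be the larger class with $\varepsilon_1+\varepsilon_2\le\varepsilon$. For a fixed plan, each class generates exactly the usual Huber neighbourhood of the lifetime distribution in every group.

Throughout, $0\le\varepsilon\le\varepsilon_0$ for a constant $\varepsilon_0<1$, and $\gamma\in(0,1/2)$ is the significance level. Positive constants $c$ and $C$ may change from line to line. They, and the constants implicit in $\asymp$ and $O(\cdot)$, depend only on $\Theta,s_0,s_2,R,\varepsilon_0,\gamma$ and the null hypothesis.

## 3 Testing hypotheses under contamination

Let $\Theta_0$ be a non-empty closed proper subset of $\Theta$, and consider $H_0:\theta\in\Theta_0$. This includes simple hypotheses and composite hypotheses defined by continuous restrictions.

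**Definition 1.** A plan and a test *separate at distance* $\delta$ over a contamination class if, for every contamination in the class, the rejection probability is at most $\gamma$ when $\theta\in\Theta_0$ and at least $1-\gamma$ when $\operatorname{dist}(\theta,\Theta_0)\ge\delta$. The infimum of such $\delta$ over all tests and all fixed plans is $\delta_{\rm fix}$. The infimum over all tests and all randomized plans is $\delta_{\rm ran}$.

**Theorem 2.** *There is a constant $L_0$ such that the following hold for all $K,L\ge L_0$ and $0\le\varepsilon\le\varepsilon_0$.*

*(a) For every $\Theta_0$ and either contamination class, $\delta_{\rm fix}\asymp K^{-1/2}+\varepsilon$.*

*(b) For every $\Theta_0$, over $\mathcal C_1(\varepsilon)$,*
$$\delta_{\rm ran}\asymp\frac1{\sqrt K}+\frac{\varepsilon}{\sqrt{L\ln(e+K\varepsilon^2/L)}}.$$

*(c) Over $\mathcal C_2(\varepsilon)$, the order in (b) remains valid for $H_0:\alpha_1=\alpha_{1,0}$. For $H_0:\alpha_0=\alpha_{0,0}$ and for $H_0:\sigma=\sigma_0$, one has $\delta_{\rm ran}\asymp K^{-1/2}+\varepsilon$.*

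*The order in (b) is attained with one group, three stress levels and at most $3L$ stress changes.*

The next result shows that the stress must also oscillate.

**Theorem 3.** *Suppose that all profiles of a randomized plan have total variation at most $M$, where $M\ge1$. Even if failure times in $(0,1]$ are observed exactly, separation at distance $\delta$ over $\mathcal C_1(\varepsilon)$ requires*
$$\delta\ge\frac{c\,\varepsilon}{\sqrt{M}\,\ln^{3/2}(e+K\varepsilon^2/M)}.$$

Both theorems are proved in Appendix A.

**Corollary 4.** *Consider randomized plans with at most $L$ inspections and total variation at most $M$, where $K,L\ge L_0$ and $\lfloor M/3\rfloor\ge L_0$. Along any sequence of such values, separation at distance $O(K^{-1/2})$ over $\mathcal C_1(\varepsilon)$ is possible if and only if $K\varepsilon^2=O(\min(L,M))$.*

*Proof.* For sufficiency, apply Theorem 2(b) with $\min(L,\lfloor M/3\rfloor)$ inspections. Necessity follows from Theorems 2(b) and 3, because $x/\ln^3(e+x)\to\infty$ as $x\to\infty$. ∎

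**Remark 5.** For fixed $\varepsilon>0$, the results over $\mathcal C_1(\varepsilon)$ compare as follows. Monotone profiles have total variation at most $1$.

| Plans | Smallest detectable departure |
|---|---|
| Fixed, with any number of inspections | of order $1$ |
| Randomized constant-, step- or progressive-stress (monotone), with any monitoring | at least of order $(\ln K)^{-3/2}$ |
| Randomized, with constant $L\ge L_0$ | of order $(\ln K)^{-1/2}$ |
| Randomized cyclic, with $L\asymp K^a$ and $0<a<1$ | of order $(K^a\ln K)^{-1/2}$ |
| Randomized cyclic, with $L\asymp K$ | of order $K^{-1/2}$ |

## 4 Randomized cycles

We use the three levels $s_k=s_0+kd$, $k=0,1,2$, where $d=(s_2-s_0)/2$. Let $\eta_k=\exp(-\alpha_0-\alpha_1s_k)$, let $\bar\eta$ be the mean of these three rates, and put
$$\lambda=e^{-\alpha_1d}>1,\qquad r_k=\frac{\eta_k}{\bar\eta}=\frac{3\lambda^k}{1+\lambda+\lambda^2}.$$
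The clock $\tau_\theta(t)=E_\theta(t)/\bar\eta$ runs at speed $r_k$ while level $k$ is applied.

We attach to each unit a variable $X$ that does not depend on the plan drawn. For an extraneous unit, $X$ is its failure time. For a regular or substandard unit, $X=Z/\bar\eta$, so that it fails when $\tau_\theta$ reaches $X$. For regular units, $X$ is log-normal with parameters $\mu=-\ln\bar\eta$ and $\sigma$. We denote this distribution by $F_\theta$ and its density by $f_\theta$.

Call a time $t$ *balanced* if each level has been applied for a total time $t/3$ during $(0,t]$. Then $\tau_\theta(t)=t$ for every $\theta$. Consequently, a unit of any kind fails between two balanced times exactly when its $X$ lies between them.

**Definition 6.** A *cycle of type $k$* on $(x,x+3h]$ is constructed as follows. Let $l<l'$ be the two other indices, and draw independent uniform variables $U_l,U_{l'}$ on $(0,1)$. Apply, in this order,
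$$s_l\text{ for time }U_lh,\quad s_{l'}\text{ for }U_{l'}h,\quad s_k\text{ for }h,\quad s_l\text{ for }(1-U_l)h,\quad s_{l'}\text{ for }(1-U_{l'})h.$$
The middle period is the *bracket*. The units are inspected at both of its ends.

For $v=(v_0,v_1,v_2)$ with positive entries, let $\psi_v$ be the continuous density of $v_0U_0+v_1U_1+v_2U_2$, where the $U_l$ are independent and uniform. It is a univariate box spline (de Boor et al., 1993).

**Lemma 7.** *Let $x$ be balanced, and consider a unit with $X=x+hy$. In a cycle of type $k$ on $(x,x+3h]$, it fails in the bracket with probability $r_k\psi_r(y)$ if it is regular or substandard, and with probability $\psi_{(1,1,1)}(y)$ if it is extraneous.*

*Proof.* Take $v=r$ in the first case and $v=(1,1,1)$ in the second, and put $W=v_lU_l+v_{l'}U_{l'}$. The unit fails in the bracket exactly when $W<y\le W+v_k$. The function $y\mapsto\Pr(W<y\le W+v_k)/v_k$ is continuous, and it is a density of $W+v_kU_k$. It therefore equals $\psi_v$, whichever $k$ was chosen. ∎

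Thus, whatever the values of $X$, the expected count in the bracket has the form $a\lambda^k+b$. Differences between levels eliminate the extraneous units. The ratio of two consecutive differences equals $\lambda$ for any distribution of thresholds.

## 5 Wald-type tests

Lemma 7 removes the mean effect of extraneous failures, but an irregular contaminating distribution still adds variance. A finite measure cannot be very irregular at most scales and most locations. We therefore place the cycles in windows of random length and position.

### 5.1 The test plan

Let $n$ be the largest power of $3$ with $n\le K$ and $24n+2\le L$. Define
$$\bar\varepsilon=\max\{\varepsilon,\sqrt{n/K}\},\qquad J=1+\Big\lfloor\tfrac12\log_3\frac{K\bar\varepsilon^2}{n}\Big\rfloor,\qquad h_*=\frac{3^{1-J}}{9n},\qquad\bar\rho=\frac{\bar\varepsilon}{\sqrt{nJ}}.$$
These quantities satisfy
$$Kh_*\bar\varepsilon^2\ge J/9,\qquad\bar\rho\le C\rho.\tag{3}$$
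The first inequality follows from $K\bar\varepsilon^2/n\ge9^{J-1}$ and $3^{J-1}\ge J$. For the second, $\bar\rho\le CK^{-1/2}$ if $\bar\varepsilon>\varepsilon$ or $L>K$. In the remaining case, $n\asymp L$ and $J\ge c\ln(e+K\varepsilon^2/L)$.

An interval is *triadic* if it has the form $(i3^{-p},(i+1)3^{-p}]$. All units are placed in one group, and the plan is drawn as follows.

1. Divide each of the three *zones* $(2/9,3/9]$, $(5/9,6/9]$ and $(8/9,1]$ into $n$ equal slots. Let $\mathcal B_m$ index the slots of zone $m$.
2. Independently in each slot $b$, choose $j$ uniformly from $\{0,\dots,J-1\}$. Then choose uniformly one of the $3^j$ equal parts of the slot. This triadic interval is the *window* $D_b$, and $x_b$ is its left end.
3. Independently for each window, fill it with three cycles of equal length whose types are a uniformly random permutation of $0,1,2$. Let $I_{bk}$ be the bracket at level $k$.
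4. Cut the time outside the windows at $2/9$. Run each resulting interval at the three levels for equal times.
5. Inspect at the ends of all windows and brackets, and at $2/9$ and $1$.

The plan uses at most $24n+2\le L$ inspections and $54n+6\le3L$ stress changes. The ends of the windows and the times $2/9$ and $1$ are balanced.

### 5.2 Estimators and tests

Split the $K$ recorded outcomes at random into two subsamples of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. This can be done from the counts. By exchangeability, it is equivalent to splitting the units in advance.

The first subsample screens the windows. Let $\widehat F$ be its empirical distribution of $X$, which is observed at the balanced inspection times. Let $\widetilde F$ minimize $\max_{t\in\{2/9,1\}}|\widehat F(t)-F_\theta(t)|$ among the $F_\theta$, $\theta\in\Theta$. For a constant $C_1\ge1$, put
$$z=C_1\bar\varepsilon,\qquad w_b=\mathbf 1\{\widehat F(D_b)\le\widetilde F(D_b)+z|D_b|\}.$$

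The second subsample supplies the contrasts. Let $Y_{bk}$ be the proportion of its units that fail in $I_{bk}$, and let $p_{bk}(\theta)=F_\theta(\tau_\theta(I_{bk}))$ be the corresponding probability for a regular unit. For $m=1,2,3$ and $k=1,2$, define
$$S_{mk}=\frac1n\sum_{b\in\mathcal B_m}w_b\frac{Y_{bk}-Y_{b,k-1}}{|D_b|},\qquad T_{mk}(\theta)=\frac1n\sum_{b\in\mathcal B_m}w_b\frac{p_{bk}(\theta)-p_{b,k-1}(\theta)}{|D_b|}.$$
We write $T_{mk}=V_{mk}+\Delta_{mk}$, with leading term
$$V_{mk}(\theta)=\frac{r_k-r_{k-1}}{9n}\sum_{b\in\mathcal B_m}w_bf_\theta(x_b).$$

**Definition 8.** The estimator $(\widehat\kappa,\widehat\theta)$ minimizes $\max_{m,k}|S_{mk}-\kappa T_{mk}(\theta)|$ over $[1-\varepsilon_0,1]\times\Theta$. The ratio estimator of the stress effect is $\check\alpha_1=-d^{-1}\ln\check\lambda$, where $\check\lambda$ is
$$\frac{S_{12}-\widehat\kappa\Delta_{12}(\widehat\theta)}{S_{11}-\widehat\kappa\Delta_{11}(\widehat\theta)}$$
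projected onto the range of $\lambda$ over $\Theta$. If the denominator is zero, any value in that range is used.

**Theorem 9.** *There are constants $L_0,C_1,C_2$ such that, for $K,L\ge L_0$, every $\theta\in\Theta$ and every contamination in $\mathcal C_2(\varepsilon)$, with probability at least $1-\gamma$,*
$$\|\widehat\theta-\theta\|\le C_2(\rho+\varepsilon_2)\qquad\text{and}\qquad|\check\alpha_1-\alpha_1|\le C_2\rho.$$

The proof is in Appendix A.

The Wald-type test rejects $H_0$ when $\operatorname{dist}(\widehat\theta,\Theta_0)>C_2\rho$. By Theorem 9, it separates at distance $3C_2\rho$ over $\mathcal C_1(\varepsilon)$. For $H_0:\alpha_1=\alpha_{1,0}$, rejecting when $|\check\alpha_1-\alpha_{1,0}|>C_2\rho$ gives the same separation over $\mathcal C_2(\varepsilon)$.

## 6 Rao-type tests

The preceding tests use a bound on the contamination and conservative constants. For $H_0:\alpha_1=\alpha_{1,0}$ there is a simpler test, with explicit critical values, that estimates no parameter.

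Divide $(0,1]$ into $n$ cycles of equal length, with independent types $k_1,\dots,k_n$ uniform on $\{0,1,2\}$. Here $n$ is arbitrary. Inspect at the ends of the cycles and brackets, so that $L=3n$. Let $N_b$ be the number of failures in cycle $b$, let $N_b'$ be the number in its bracket, and let $n_*$ be the number of cycles with $N_b>0$.

**Definition 10.** Put $\lambda_0=e^{-\alpha_{1,0}d}$ and $(a_0,a_1,a_2)=(\lambda_0,-1-\lambda_0,1)$. With the convention $0/0=0$, the scores and the Rao-type statistic are
$$\xi_b=a_{k_b}\frac{N_b'}{N_b},\qquad R_n=\frac{(\sum_b\xi_b)^2}{\sum_b\xi_b^2}.$$

**Theorem 11.** *(a) Under $H_0$, for all $K$ and $n$,*
$$\Pr\Big\{\Big|\sum_b\xi_b\Big|>(1+2\lambda_0)\sqrt{\tfrac12n_*\ln(2/\gamma)}\Big\}\le\gamma.\tag{4}$$
*This holds conditionally on the kinds of the units and their values of $X$. It requires neither log-normality, nor independence of the units, nor any bound on the contamination.*

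*(b) Under $H_0$, $R_n$ converges in law to $\chi^2_1$ as $\min(K,n)\to\infty$, uniformly over the null parameters and over $\mathcal C_2(\varepsilon_0)$.*

*(c) The test given by (4), and the test that compares $R_n$ with the upper $\gamma$-quantile of $\chi_1^2$, have power at least $1-\gamma$ over $\mathcal C_2(\varepsilon_0)$ whenever $|\alpha_1-\alpha_{1,0}|\ge C\min(K,n)^{-1/2}$.*

The proof is in Appendix A. By Theorem 2(c), the order in (c) is optimal when $L\ge cK$.

**Remark 12.** The hypothesis of no stress effect, $\alpha_1=0$, is tested with $(a_0,a_1,a_2)=(-1,0,1)$. The same proof applies, with $\Theta$ extended up to $\alpha_1=0$. Moreover, each level may itself be a rapid floor–ceiling cycle, described by its average exposure rate as in Jaenada et al. (2026b). Raising floor and ceiling by $kd$ multiplies that rate by $\lambda^k$, so Lemma 7 and Theorem 11 are unchanged.

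## 7 Concluding remarks

Under a fixed plan, contamination sets a limit on testing that additional units cannot overcome. Under randomized cyclic stress, the limit is the rate (1), and the effect of contamination on the rate vanishes with about $K\varepsilon^2$ cycles and inspections. The stress effect can be protected against both extraneous failures and substandard units. The intercept and the shape can be protected only against the former.

The results use the cumulative exposure model within each randomized cycle. They also require that $Q_1$, $Q_2$ and their proportions do not depend on the plan drawn. Some such condition is necessary, since otherwise the argument for fixed plans applies to every draw.

We have determined orders of magnitude and make no claim of full efficiency under clean data. Sharp constants, numerical performance at moderate sample sizes, and plans that adapt to the observed failures remain to be studied.

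## Appendix A. Proofs

### Proof of Theorem 2

**Upper bounds.** The bounds of order $\rho$ follow from Theorem 9, which is proved independently below.

For the bound $K^{-1/2}+\varepsilon$, apply $s_0$ until time $2/3$ and $s_2$ afterwards, and inspect at $1/3$, $2/3$ and $1$. Let $z_1,z_2,z_3$ be the standard normal quantiles of the regular failure probabilities by these times. Then
$$\sigma=\frac{\ln2}{z_2-z_1},\qquad\eta_0=3e^{\sigma z_1},\qquad\eta_2=3(e^{\sigma z_3}-e^{\sigma z_2}).$$
By compactness, $\theta\in\Theta$ is a Lipschitz function of the three probabilities. With probability at least $1-\gamma$, the observed proportions differ from them by at most $\varepsilon+CK^{-1/2}$. A minimum distance estimator then has error at most $C(K^{-1/2}+\varepsilon)$, and it gives the required test.

**Preliminaries for the lower bounds.** Join a point of $\Theta\setminus\Theta_0$ to a nearest point $\theta$ of $\Theta_0$. For every small $\delta$, this segment contains a point $\theta'$ with $\|\theta'-\theta\|=\operatorname{dist}(\theta',\Theta_0)=\delta$. It suffices to find priors on the contamination under $\theta$ and $\theta'$ for which the laws of the data are at total variation distance less than $1-2\gamma$. If the priors do not depend on the plan, a bound that is uniform over fixed plans also holds for randomized plans.

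Write $H^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance. We use four standard facts:

- The total variation distance is at most $H$, and it equals the smallest probability of disagreement in a coupling.
- $H^2$ is subadditive over products.
- $H^2$ does not increase under grouping, or when the same measure is added to both arguments.
- A shift by $u$ of a density with finite Fisher information $\mathcal I$ for location gives $H^2\le u^2\mathcal I/4$.

Fix a profile $s$. The lifetime density of a regular unit is
$$g_\theta(t)=e^{-\alpha_0-\alpha_1s(t)}k_\theta(t),\qquad k_\theta(t)=\frac{\phi(\ln E_\theta(t)/\sigma)}{\sigma E_\theta(t)}.$$
By (2), $E_\theta(t)\asymp t$ and $\|\nabla_\theta E_\theta(t)\|\le Ct$, and both $E_\theta$ and $\nabla_\theta E_\theta$ are uniformly Lipschitz in $t$. Hence
$$\ln k_\theta(t)=-\frac{\ln^2t}{2\sigma^2}+O(1+|\ln t|).$$
Also, $\nabla_\theta k_\theta$, $\partial_tk_\theta$ and $\partial_t\nabla_\theta k_\theta$ are bounded by $Ck_\theta(t)(1+|\ln t|)^3/t$. The factor $\exp(-c\ln^2t)$ dominates every power of $1/t$.

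Put $u=g_{\theta'}-g_\theta$, and write $\mathrm V$ for the total variation of a function. Integrating along the segment from $\theta$ to $\theta'$ gives, for small $\delta$ and uniformly in the profile,
$$|\sqrt{g_{\theta'}}-\sqrt{g_\theta}|\le C\delta,\qquad|u|\le C\delta\,g_{\theta'}^{2/3}\le C\delta,\qquad\mathrm V(u)\le C\delta\{1+\mathrm V(s)\}.\tag{5}$$
The probability that a unit is regular and survives to time $1$ is at least $c$.

**The term $K^{-1/2}$.** Without contamination, (5) gives $H^2\le C\delta^2$ for each unit. Separation therefore requires $\delta\ge cK^{-1/2}$. From now on, assume $\varepsilon>0$.

**The term $\varepsilon$.** We use the classical two-point argument. If two distributions $P,P'$ have total variation distance $v\le\varepsilon$, then
$$\frac{P+(P'-P)^+}{1+v}=\frac{P'+(P-P')^+}{1+v}\tag{6}$$
is a contamination of each of them, with proportion at most $\varepsilon$. For a fixed plan, apply (6) in each group to the censored lifetime distributions, whose distance is at most $C\delta$. This completes (a).

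For the last two hypotheses in (c), $\theta$ and $\theta'$ have the same $\alpha_1$. A regular unit fails when $\int_0^te^{-\alpha_1s}$ reaches a log-normal threshold with parameters $(\alpha_0,\sigma)$ or $(\alpha_0',\sigma')$. These two distributions are at distance at most $C\delta$. Apply (6) to them, using substandard units. When $\delta\le c\varepsilon$, the data then have the same law under $\theta$ and $\theta'$ for every plan.

**The second term of $\rho$.** It remains to prove this lower bound over $\mathcal C_1(\varepsilon)$. It then holds over $\mathcal C_2(\varepsilon)$ as well.

*Step 1: the prior.* Let $p$ be the least integer with $2^p\ge L$. In this proof, put
$$J=\lceil\log_2(2+K\varepsilon^2/L)\rceil,\qquad h=2^{-p-J}.$$
Let $\mathcal D$ consist of the dyadic subintervals of $(0,1]$ of lengths $2^{-p-1},\dots,2^{-p-J}$. With independent standard normal variables $\zeta_D$, define
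$$q(t)=\exp\Big(J^{-1/2}\sum_{D\in\mathcal D}\zeta_D\mathbf 1_D(t)\Big).$$
Fix a small constant $a\in(0,1)$ and take $\varepsilon_1=\varepsilon$. If $a\int_0^1q\le1$, let $Q_1$ have density $aq$ on $(0,1]$ and its remaining mass at $\infty$. Otherwise, put all its mass at $\infty$. Since $\mathbb Eq(t)=e^{1/2}$, this exceptional case has probability at most $2a$. We use the same prior under $\theta$ and $\theta'$, independently in each group.

*Step 2: one variable for each long cell.* Fix a plan and a group. Add inspections at all multiples of $2^{-p}$, which can only help the test. There are then at most $3L$ inspection intervals, or cells, each of length at most $2^{-p}$.

Call a cell $I$ *long* if $|I|\ge2h$. Every long cell contains an interval $D(I)\in\mathcal D$ with $|D(I)|\ge|I|/4$. The other cells are *short*, and their total length is at most $6Lh\le6\cdot2^{-J}$.

Condition on all the variables except the $\zeta_{D(I)}$ for long cells $I$. Since the cells are disjoint, for each long cell
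$$\pi_I(\theta,\zeta):=(1-\varepsilon)\int_Ig_\theta+a\varepsilon\int_Iq=(1-\varepsilon)\int_Ig_\theta+b_I+a\varepsilon\,m_I\,e^{\zeta_{D(I)}/\sqrt J},$$
where $b_I$ and $m_I$ are determined by the conditioning. Here $m_I$ is the integral of $q$ over $D(I)$ with the factor belonging to $D(I)$ omitted. The logarithm of its integrand is centred normal with variance at most $1$. Jensen's inequality therefore gives
$$\mathbb E\,m_I^{-2}\le e^2|D(I)|^{-2}\le16e^2|I|^{-2}.$$

*Step 3: coupling the long cells.* For standard normal $\zeta$, the density of $e^{\zeta/\sqrt J}$ has Fisher information for location equal to
$$\mathbb E\big[(1+\sqrt J\zeta)^2e^{-2\zeta/\sqrt J}\big]=e^{2/J}(1+J)\le2e^2J.$$
The $\pi_I$ are conditionally independent. By (5), replacing $\theta$ with $\theta'$ shifts $\pi_I$ by at most $C\delta|I|$. The two conditional laws of the vector $(\pi_I)$ thus satisfy
$$\mathbb E H^2\le C\sum_{I\text{ long}}\frac{J\delta^2|I|^2}{a^2\varepsilon^2}\,\mathbb E\,m_I^{-2}\le\frac{CLJ\delta^2}{a^2\varepsilon^2}.$$
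Hence we can couple two standard normal arrays $\zeta,\zeta'$ that share the conditioning variables, so that $\pi_I(\theta,\zeta)=\pi_I(\theta',\zeta')$ for all long cells except with probability at most $C\delta\sqrt{LJ}/(a\varepsilon)$.

*Step 4: the short cells.* Suppose that the coupling succeeds and that neither array is exceptional. The long cells then have equal probabilities. On the short cells the contaminating masses agree, because these cells meet no $D(I)$. By (5), the short cells contribute at most $C\delta^22^{-J}$ to $H^2$ for one unit.

The two survival probabilities are at least $c$, and they differ by at most $C\delta2^{-J}$. For the whole group, therefore,
$$H^2\le CK\delta^22^{-J}\le CL\delta^2/\varepsilon^2.$$

Summing over the groups, the total variation distance between the two laws of the data is at most
$$R\Big\{4a+\frac{C\delta\sqrt{LJ}}{a\varepsilon}\Big\}.$$
Choose $a=(1-2\gamma)/(8R)$. The bound is then below $1-2\gamma$ when $\delta\le c\varepsilon/\sqrt{LJ}$. Since $J\asymp\ln(e+K\varepsilon^2/L)$, the proof is complete. ∎

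### Proof of Theorem 3

Assume $\varepsilon>0$, and keep $\theta$, $\theta'$ and $u=g_{\theta'}-g_\theta$ from the preceding proof. Let $p$ be the least integer with $2^p\ge M$, and put $J=\lceil2\log_2(2+K\varepsilon^2/M)\rceil$. Define $h$ and $\mathcal D$ from $p$ and $J$ as before.

Now let the $\zeta_D$ be independent with density $2\sin^2(\pi y)$ on $[0,1]$, whose Fisher information is $4\pi^2$. Take $\varepsilon_1=\varepsilon$. Let $Q_1$ have density
$$q=\frac1J\sum_{D\in\mathcal D}\zeta_D\mathbf 1_D\le1$$
on $(0,1]$, and its remaining mass at $\infty$.

Fix a plan and a group. On each dyadic interval of length $h$, let $\tilde u$ be the point of $[\inf u,\sup u]$ nearest to zero. Then $\tilde u$ lies between $0$ and $u$ at every point. By (5),
$$\int_0^1|u-\tilde u|\le h\,\mathrm V(u)\le C\delta2^{-J}.\tag{7}$$

Write $\tilde u=\sum_{D\in\mathcal D}c_D\mathbf 1_D$. For each of the at most $4M$ largest intervals, $c_D$ is the average of $\tilde u$ over $D$. For any other interval, it is that average minus the average over the parent of $D$, so it is bounded by the oscillation of $u$ on the parent. In each generation these oscillations are at most $C\delta$ and have sum at most $C\delta M$. Thus $\sum_Dc_D^2\le C\delta^2MJ$.

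The bound for shifts now gives a coupling of two arrays from the prior with
$$\zeta'_D=\zeta_D-(1-\varepsilon)Jc_D/\varepsilon\quad\text{for all }D,$$
except with probability at most $C\delta\sqrt{MJ^3}/\varepsilon$. When the coupling succeeds, the two lifetime densities on $(0,1]$ are
$$(1-\varepsilon)(g_\theta+\tilde u)+\varepsilon q'\qquad\text{and}\qquad(1-\varepsilon)g_{\theta'}+\varepsilon q'.$$
By (5), (7) and $|u-\tilde u|\le|u|$, their contribution to $H^2$ is at most
$$\int_0^1\frac{(u-\tilde u)^2}{g_{\theta'}}\le C\delta^{3/2}\int_0^1|u-\tilde u|^{1/2}\le C\delta^22^{-J/2}.$$
The survival probabilities contribute at most $C\delta^24^{-J}$. For the whole group, $H^2\le CK\delta^22^{-J/2}\le CM\delta^2/\varepsilon^2$.

The total variation distance between the laws of the data is therefore at most $CR\delta\sqrt{MJ^3}/\varepsilon$. This proves the theorem. ∎

### Proof of Theorem 9

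We first bound the irregularity of a measure across scales. The argument is a truncated form of the square function estimate for non-negative martingales (see Burkholder, 1966).

For a finite measure $\nu$ on $(0,1]$ with total mass $\|\nu\|$, and a triadic interval $D$ with left end $x_D$, put
$$G^\nu_D(y)=\nu((x_D,y])-\frac{y-x_D}{|D|}\nu(D),\qquad\Lambda_\nu(D)=\frac1{|D|^2}\int_DG_D^\nu(y)^2\,dy.$$

**Lemma 13.** *For every $z>0$, the sum of $\Lambda_\nu(D)$ over all triadic $D\subset(0,1]$ with $\nu(D)\le z|D|$ is at most $36z\|\nu\|$.*

*Proof.* Let $\nu_p$ be the function equal to $\nu(D)/|D|$ on each triadic $D$ of length $3^{-p}$. For such $D$, put $v(D)=\int_D(\nu_{p+1}-\nu_p)^2$.

The function $\Psi(x)=x^2-(x-3z)_+^2$ is convex, and $0\le\Psi(x)\le6zx$ for $x\ge0$. By Jensen's inequality, $\int_D\{\Psi(\nu_{p+1})-\Psi(\nu_p)\}\ge0$. If $\nu(D)\le z|D|$, then $\nu_{p+1}\le3z$ on $D$, and this integral equals $v(D)$. Summing over $D$ and telescoping in $p$ gives
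$$\sum_{D:\ \nu(D)\le z|D|}v(D)\le6z\|\nu\|.\tag{8}$$

Outside the atoms of $\nu$,
$$G_D^\nu(y)=\sum_{i\ge0}\int_{x_D}^y(\nu_{p+i+1}-\nu_{p+i}).$$
The $i$-th integrand has integral zero over each triadic $D'\subset D$ of length $3^{-i}|D|$. For $y\in D'$, the square of the $i$-th term is therefore at most $|D'|v(D')$. The Cauchy–Schwarz inequality with weights $2^{-i}$ yields
$$\Lambda_\nu(D)\le2\sum_{i\ge0}(2/9)^i\sum_{D'\subset D,\ |D'|=3^{-i}|D|}v(D').$$
If $\nu(D)\le z|D|$, then $\nu(D')\le3^iz|D'|$. For fixed $i$, each $D'$ arises from only one $D$. Applying (8) with $3^iz$ in place of $z$ bounds the required sum by $12z\|\nu\|\sum_i(2/3)^i=36z\|\nu\|$. ∎

We return to the notation of Section 5, and write $F,f,\tau$ for $F_\theta,f_\theta,\tau_\theta$. The distribution of $X$ on $(0,1]$ is $\kappa F+A+B$, where $A$ comes from the substandard units and $B$ from the extraneous units. Put $P=A+B$, so that $\|A\|\le\varepsilon_2$ and $\|P\|\le\varepsilon$.

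Let $\mathcal W$ be the family of possible windows. Each $D\in\mathcal W$ has length at least $h_*$ and is selected with probability $9n|D|/J$. For any non-negative function $\varphi$ on $\mathcal W$,
$$\mathbb E\,\frac1n\sum_b\frac{\varphi(D_b)}{|D_b|}=\frac9J\sum_{D\in\mathcal W}\varphi(D).\tag{9}$$
If $\varphi$ is a measure, the right side is at most $9\|\varphi\|$.

**Step 1: the screening.** Since $\Phi^{-1}(F(t))=(\ln t-\mu)/\sigma$, the pair $(\mu,\sigma)$ is a Lipschitz function of $(F(2/9),F(1))$ on the parameter range. At these two times, $\widehat F$ has bias at most $\varepsilon$ and standard deviation at most $CK^{-1/2}\le C\bar\varepsilon$. Let $\tilde f$ be the density of $\widetilde F$. For large $C_1$, the event
$$\mathcal E=\Big\{\sup_{[2/9,1]}|\tilde f-\kappa f|\le z/2\Big\}$$
thus has probability at least $1-\gamma/4$. On $\mathcal E$ we have $\underline w(D_b)\le w_b\le\overline w(D_b)$, where
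$$\underline w(D)=\mathbf 1\{\widehat F(D)\le\kappa F(D)+z|D|/2\},\qquad\overline w(D)=\mathbf 1\{\widehat F(D)\le\kappa F(D)+2z|D|\}.$$
These functions and $\mathcal E$ depend only on the values of $X$ in the first subsample. They are independent of the plan.

Treating regular units and the other units separately, and using (3), we obtain
$$\mathbb E|\widehat F(D)-\kappa F(D)|\le P(D)+C\sqrt{|D|/K}\le P(D)+C\bar\varepsilon|D|.$$
Markov's inequality and (9) give $\mathbb E\,n^{-1}\sum_b\{1-\underline w(D_b)\}\le C/C_1$. Fix $C_1$ so large that, with probability at least $1-\gamma/2$, the event $\mathcal E$ holds and
$$\sum_{b\in\mathcal B_m}w_b\ge n/2,\qquad m=1,2,3.\tag{10}$$

Next we show that heavily contaminated windows are rarely retained. Suppose that $u=P(D)/|D|>2^iz$ with $i\ge2$. Then $\overline w(D)=1$ requires $\widehat F(D)$ to fall at least $u|D|/2$ below its mean, which is at most $(C+u)|D|$. A binomial variable falls $x$ or more below its mean $m$ with probability at most $e^{-x^2/(2m)}$. By (3), $z\ge\bar\varepsilon$ and $\bar\varepsilon\le1$,
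$$\mathbb E\,\overline w(D)\le\exp\Big\{-\frac{cK|D|u^2}{C+u}\Big\}\le\exp(-c2^i).$$
Put $\Lambda=\Lambda_A+\Lambda_B$. Group the intervals according to whether $u\le4z$ or $2^iz<u\le2^{i+1}z$, and apply Lemma 13 to $A$ and to $B$. This gives
$$\sum_{D\in\mathcal W}\mathbb E\,\overline w(D)\,\Lambda(D)\le36z\varepsilon\Big(4+\sum_{i\ge2}2^{i+1}e^{-c2^i}\Big)\le C\bar\varepsilon^2.\tag{11}$$

**Step 2: the contrasts.** Given the plan and the first subsample, $Y_{bk}$ has mean $\kappa p_{bk}(\theta)+y_{bk}$, where
$$y_{bk}=A(\tau(I_{bk}))+B(I_{bk}).$$
Hence $S_{mk}=\kappa T_{mk}(\theta)+\Gamma_{mk}+\Omega_{mk}$, where
$$\Gamma_{mk}=\frac1n\sum_{b\in\mathcal B_m}w_b\frac{y_{bk}-y_{b,k-1}}{|D_b|}$$
and $\Omega_{mk}$ is a centred sampling error. A unit fails in at most one bracket. Therefore (9) and (3) give
$$\mathbb E\,\Omega_{mk}^2\le\frac C{Kn^2}\,\mathbb E\sum_b\frac{(\kappa F+P)(D_b)}{|D_b|^2}\le\frac C{Knh_*}\le C\bar\rho^2.$$

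To treat $\Gamma_{mk}$, condition only on the windows and on the values of $X$ in the first subsample. This fixes the $w_b$ and leaves the cycles in different windows independent. By Lemma 7, $y_{bk}$ has conditional mean $r_kA_b+B_b$, where $A_b$ and $B_b$ do not depend on $k$ and $0\le A_b\le CA(D_b)$. Thus $\Gamma_{mk}$ has conditional mean $(r_k-r_{k-1})W_m$, with
$$W_m=\frac1n\sum_{b\in\mathcal B_m}\frac{w_bA_b}{|D_b|}\ge0,\qquad\mathbb EW_m\le C\varepsilon_2.$$

The intervals $\tau(I_{bk})$ and $I_{bk}$ lie in $D_b$ and have lengths $r_k|D_b|/9$ and $|D_b|/9$. Consequently,
$$y_{bk}-\tfrac19\{r_kA(D_b)+B(D_b)\}$$
is the increment of $G^A_{D_b}$ over $\tau(I_{bk})$ plus the increment of $G^B_{D_b}$ over $I_{bk}$. By Definition 6, each of the four endpoints has a conditional density bounded by $C/|D_b|$. The conditional variance of $y_{bk}$ is therefore at most $C|D_b|\Lambda(D_b)$. Using independence, (9) and (11),
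$$\mathbb E\Big[\mathbf 1_{\mathcal E}\{\Gamma_{mk}-(r_k-r_{k-1})W_m\}^2\Big]\le\frac C{n^2}\,\mathbb E\sum_b\frac{\overline w(D_b)\Lambda(D_b)}{|D_b|}\le\frac{C\bar\varepsilon^2}{nJ}=C\bar\rho^2.$$

Finally, put $\bar h=n^{-1}\sum_b|D_b|$. We always have $\bar h\le1/(3n)$, and $\mathbb E\bar h\le1/(2nJ)$. By Markov's inequality, there is an event of probability at least $1-\gamma$ on which (10) holds and, for all $m$ and $k$,
$$|S_{mk}-\kappa T_{mk}(\theta)-(r_k-r_{k-1})W_m|\le C\bar\rho,\qquad0\le W_m\le C\varepsilon_2,\qquad\bar h\le\frac C{nJ}.\tag{12}$$
We work on this event from now on.

**Step 3: recovering $\theta$.** We claim that any two points of $[1-\varepsilon_0,1]\times\Theta$ satisfy
$$|\kappa-\kappa'|+\|\theta-\theta'\|\le C\omega,\qquad\omega:=\max_{m,k}|\kappa V_{mk}(\theta)-\kappa'V_{mk}(\theta')|.\tag{13}$$
By (10) and compactness, all the $V_{mk}$ lie in $[c,C]$. Since $V_{m2}/V_{m1}=\lambda$, we get $|\lambda-\lambda'|\le C\omega$. It follows that, for each zone,
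$$\Big|\ln\frac{\sum_{b\in\mathcal B_m}w_b\,\kappa f_\theta(x_b)}{\sum_{b\in\mathcal B_m}w_b\,\kappa'f_{\theta'}(x_b)}\Big|\le C\omega.$$
This ratio is a weighted average of values of the continuous function $\kappa f_\theta/(\kappa'f_{\theta'})$. It therefore equals the value of that function at some point in the closure of zone $m$.

The logarithm of this function is a polynomial of degree at most two in $\ln x$. It is $O(\omega)$ at three uniformly separated points, so its coefficients are $O(\omega)$. Up to constant factors, the coefficients are the differences between the two values of
$$\frac1{\sigma^2},\qquad\frac\mu{\sigma^2},\qquad\ln\frac\kappa\sigma-\frac{\mu^2}{2\sigma^2}.$$
Thus $\sigma$, $\mu$ and $\kappa$ differ by $O(\omega)$. Since $\alpha_1=-d^{-1}\ln\lambda$ and $\alpha_0=\mu+\ln(\frac13\sum_ke^{-\alpha_1s_k})$, the claim (13) follows.

Next we bound the remainders $\Delta_{mk}$. Write the left end of $\tau_\theta(I_{bk})$ as $x_b+|D_b|v$. The function $v=v(\theta)\in[0,1]$ is smooth, with uniformly bounded gradient, and
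$$\frac{p_{bk}(\theta)}{|D_b|}-\frac{r_k}9f_\theta(x_b)=\int_v^{v+r_k/9}\{f_\theta(x_b+|D_b|y)-f_\theta(x_b)\}\,dy.$$
The right side and its gradient in $\theta$ are $O(|D_b|)$. Hence $(\kappa,\theta)\mapsto\kappa\Delta_{mk}(\theta)$ is Lipschitz with constant $C\bar h$.

By Definition 8 and (12),
$$\max_{m,k}|\widehat\kappa T_{mk}(\widehat\theta)-\kappa T_{mk}(\theta)|\le C(\bar\rho+\varepsilon_2).$$
Put $\ell=|\widehat\kappa-\kappa|+\|\widehat\theta-\theta\|$. Then (13) gives $\ell\le C(\bar\rho+\varepsilon_2)+C\ell/n$. Choose $L_0$ so large that $C/n\le1/2$. We obtain $\ell\le C(\bar\rho+\varepsilon_2)$, and the first assertion follows from (3).

**Step 4: recovering $\alpha_1$.** By Step 3 and (12),
$$|\widehat\kappa\Delta_{1k}(\widehat\theta)-\kappa\Delta_{1k}(\theta)|\le\frac{C(\bar\rho+\varepsilon_2)}{nJ}\le C\bar\rho.$$
Using (12) again, for $k=1,2$,
$$S_{1k}-\widehat\kappa\Delta_{1k}(\widehat\theta)=(r_k-r_{k-1})\Big\{\frac\kappa{9n}\sum_{b\in\mathcal B_1}w_bf(x_b)+W_1\Big\}+O(\bar\rho).$$
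The expression in braces does not depend on $k$ and is at least $c$. Also, $r_1-r_0\ge c$ and $(r_2-r_1)/(r_1-r_0)=\lambda$. Hence $|\check\lambda-\lambda|\le C\bar\rho$ when $\bar\rho$ is below a small constant. For larger $\bar\rho$, the same bound holds because of the projection. The second assertion follows from (3). ∎

### Proof of Theorem 11

Condition on the kinds of all units and their values of $X$. The ends of the cycles are balanced, so the $N_b$ and $n_*$ are fixed and the $\xi_b$ are independent.

For a non-empty cycle $b$, let $\bar\psi_b$ be the sum of $\psi_r(y)$ over its regular and substandard units, divided by $N_b$, with $y$ as in Lemma 7. For an empty cycle, put $\bar\psi_b=0$. The contrast satisfies
$$\sum_ka_k=0,\qquad\sum_ka_k\lambda^k=(\lambda-1)(\lambda-\lambda_0).$$
Lemma 7 therefore gives
$$\mathbb E\xi_b=\frac{r_0}3(\lambda-1)(\lambda-\lambda_0)\bar\psi_b,\qquad\mathbb E\xi_b^2\ge\frac13(r_2\bar\psi_b)^2.\tag{14}$$
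The inequality is Jensen's inequality applied on the event $k_b=2$.

**(a)** Under $H_0$ the scores are centred. Only $n_*$ of them can be non-zero, and each lies in an interval of length $1+2\lambda_0$. Hoeffding's inequality gives (4).

For the other parts, put $m=\min(K,n)$. We first show that, with probability at least $1-C/m$ over the units and uniformly in the contamination,
$$\bar\psi_b\ge c\quad\text{for at least }cm\text{ cycles}.\tag{15}$$
We may assume $n\ge2$. For each of the at least $n/3$ cycles contained in $(1/2,1]$, let $N_b^*$ count the regular units whose $X$ lies in the middle third of the cycle. This count is binomial with mean at least $cK/n$. By the Paley–Zygmund inequality,
$$\Pr\{N_b^*>\tfrac12\mathbb EN_b^*\}\ge\frac{\mathbb EN_b^*}{4(1+\mathbb EN_b^*)}\ge c\min(1,K/n).$$
On this event, $N_b^*\ge c\max(1,K/n)=cK/m$.

Increasing functions of distinct multinomial counts have non-positive covariance (Joag-Dev and Proschan, 1983). The number of these events that occur thus has mean at least $cm$ and variance at most its mean. By Chebyshev's inequality, it is at least $cm$ with probability at least $1-C/m$.

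Since $\sum_bN_b\le K$, at least half of the corresponding cycles have $N_b\le CK/m$, and hence $N_b^*/N_b\ge c$. The density $\psi_r$ is positive on $(0,3)$ and jointly continuous in $(r,y)$, so it is at least $c$ on $[1,2]$, uniformly over $\Theta$. This proves (15).

**(b)** Under $H_0$ and on the event (15), the scores are conditionally independent, centred and uniformly bounded. By (14), their total variance $v$ is at least $cm$. The Berry–Esseen theorem shows that the distribution function of $v^{-1/2}\sum_b\xi_b$ is uniformly within $C/\sqrt m$ of $\Phi$. Moreover, $v^{-1}\sum_b\xi_b^2$ has mean $1$ and variance at most $C/m$. These bounds do not depend on the parameters or on the contamination, and the assertion follows.

**(c)** On the event (15), equation (14) gives
$$\Big|\sum_b\mathbb E\xi_b\Big|\ge cm\,|\alpha_1-\alpha_{1,0}|.$$
Since $n_*\le m$, both the conditional variance of $\sum_b\xi_b$ and the sum $\sum_b\xi_b^2$ are at most $Cm$. In particular, both tests reject once $|\sum_b\xi_b|$ exceeds a constant multiple of $\sqrt m$. Chebyshev's inequality gives the stated power whenever $m$ is so large that (15) fails with probability at most $\gamma/2$. For smaller $m$, the condition in (c) is vacuous after enlarging $C$. ∎
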